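# The Routing Cost of Learning Fermionic Lindbladians with Gaussian Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity superselection hides the signs of fermionic couplings, such as hopping amplitudes, from on-site experiments. A learner must therefore distribute parity references between sites. We determine this routing cost for Gaussian protocols on a $D$-dimensional grid of $m$ modes, with nearest-neighbor gates, noiseless on-site memory, and free classical communication. The unknown generator is a parity-covariant $k$-local Lindbladian of bounded strength and coefficient degree. Its interaction graph is unknown and need not follow the grid. At fixed, sufficiently small error, the optimal duration, counting evolution time and layers of nearest-neighbor gates, is
$$
\exp\!\big(\Theta(\sqrt{\log m})\big)\quad(k=2,3),\qquad m^{(1-1/\lfloor k/2\rfloor)/D+o(1)}\quad(k\ge4).
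$$
The corresponding qubit problem takes time $O(\log m)$. Our protocol uses the unknown couplings as parity references for one another. The lower bound covers adaptive Gaussian protocols with quantum memory and interleaved control, and it tolerates a small linear number of non-Gaussian gates. It rests on a Lee–Yang property of Gaussian likelihoods.

## 1 Introduction

### 1.1 Motivation and related work

A local qubit Lindbladian can be learned without entangling gates. Under strength and degree bounds, product preparations and measurements recover its unknown interaction graph and coefficients in time logarithmic in the system size [2, 3]. The layout of the hardware plays no role.

For fermions the layout matters. Conjugation by the parity of one site leaves every even on-site operation unchanged, but reverses all hopping amplitudes at that site. Some information is therefore accessible only through operations between sites.

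Möbus, Stilck França, and Rouzé [1] gave two protocols under this constraint. The first uses local operations and requires a known finite-range geometry. The second handles an unknown interaction graph, using $\widetilde O(m^{\lfloor k/2\rfloor})$ samples and operations on arbitrarily distant pairs of modes. On a $D$-dimensional grid, routing its random pairs directly costs order $m^{1/D}$ gates per link in every sample. They leave the control of routing costs open.

This raises a basic question: on geometrically local hardware, is an unknown fermionic generator as easy to learn as a qubit generator? We show that it is not when the controls are Gaussian, as they are in [1], and we find the optimal dependence on $m$ up to subpolynomial factors. The optimum is also polynomially smaller than the cost of routing each coupling directly.

Work on fermionic routing implements prescribed permutations on qubit grids [4, 5]. A learner has more freedom, because it chooses which correlations to bring together. Other related work separates fermions from bosons in networks [6], learns qubit Hamiltonians up to gauge from restricted measurements [7], and hides data using superselection rules [8]. To our knowledge, these results do not determine the routing cost of learning.

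Our proofs use several earlier ideas.

- Reconstruction from short-time transfer derivatives is taken from [1].
- Estimating magnitudes from two copies before estimating signs follows [9, 10].
- Recovering signs from cycles has a classical counterpart for determinantal point processes [11].
- The combinatorial steps use the reduction from hypergraph dependencies to graph cycles [12], short-cycle decompositions [13], and hierarchical random routing [14].
- The lower bound combines Asano contraction [15], Barvinok's Taylor argument [16], and random sparse parity checks [17].

### 1.2 Nearest-neighbor Gaussian hardware

Each grid site holds one system mode and noiseless ancillary modes. The learner can apply fermionic Gaussian unitaries, including pairing rotations, and measure occupations. Different sites interact through two-mode Gaussian gates between neighbors, which we call *link gates*. Classical communication is free. The unknown generator may couple any $k$ sites, however distant. Both protocols of [1] fit this model once their pair operations are routed.

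## 2 Main results

**Common assumptions and experimental access.** Fix $k\ge2$ and $D\ge1$. The grid has $m=L^D$ sites, where $L\ge2$ is a power of two. The generator is time independent, parity covariant, and $k$-local. The learner receives a strength bound $\bar\alpha$ and a coefficient-degree bound $\mathsf d$, but no interaction graph. We write $T$ for the total evolution time and $N_{\rm link}$ for the number of link gates. For integers $g\ge1$, set
$$
q=\lfloor k/2\rfloor,\qquad \theta_g=\frac1D\Big(1-\frac1q+\frac1{qg}\Big),\qquad \theta_\infty=\frac1D\Big(1-\frac1q\Big).
$$

**Learning with few link gates.** For every $g\ge2$, Theorem 5.4 gives a Gaussian protocol with total coefficient error at most $\varepsilon$ per mode. Up to polylogarithmic factors, it uses
$$
(C\bar\alpha\mathsf d/\varepsilon)^{5g}\ \text{samples}\qquad\text{and}\qquad(C\bar\alpha\mathsf d/\varepsilon)^{5g}\,m^{\theta_g}\ \text{gates on each link}.
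$$
It needs $O(g)$ noiseless ancillary modes per site and one adaptive choice. Every evolution is short and uninterrupted.

**A lower bound with the same exponent.** Theorem 6.4 shows that, for large $m$ and small $\varepsilon/\bar\alpha$, every Gaussian protocol with entrywise error $\varepsilon$ on the bounded-degree class obeys
$$
\bar\alpha T\le(c\bar\alpha/\varepsilon)^{g+1}\quad\Longrightarrow\quad N_{\rm link}\ge c\,g^{-\theta_\infty}m^{1+\theta_g}.
$$
This allows unlimited ancillas, quantum memory, adaptivity, and interleaved control. It also allows up to $cm$ non-Gaussian two-mode gates. We do not prove it for unrestricted non-Gaussian control.

**Optimal duration.** Define the *duration* as $\bar\alpha T$ plus the number of parallel layers of link gates. At fixed small error and fixed $\mathsf d\ge2\cdot4^k$, Corollary 7.1 gives the optimum over Gaussian protocols with unrestricted on-site memory.

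| Generator | Optimal duration |
|---|---|
| qubits, any fixed $k$ [2] | $O(\log m)$ |
| fermions, $k=2,3$ | $\exp(\Theta(\sqrt{\log m}))$ |
| fermions, $k\ge4$ | $m^{\theta_\infty+o(1)}$ |

The two bounds have a common origin. On-site experiments determine the generator up to one sign per interaction. Divide the grid into regions. If a family of $r$ interactions has an even number of Majoranas in every region, the product of its signs can be measured without leaving any region. The signal has size about $(\varepsilon/\bar\alpha)^r$, so only small families are useful. Among $m$ interactions and $n$ regions, small families must exist once $m\gg n^q$, and they can be absent when $m\ll n^q$. The critical regions have side length $m^{\theta_\infty}$.

## 3 Preliminaries

### 3.1 Generators and transfer derivatives

Site $j$ carries the Majorana operators $\gamma_{2j-1},\gamma_{2j}$. For $A\subseteq[2m]$, let $\Gamma_A$ be their ordered product over $A$, multiplied by $i^{|A|(|A|-1)/2}$. It is a Hermitian unitary. A *bilinear* is an operator $i\gamma_a\gamma_b$ with $a\ne b$.

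We assume $\mathcal L=\sum_e\mathcal L_e$. Each $\mathcal L_e$ is a Lindbladian on a set $e$ of at most $k$ sites, with an even Hamiltonian and jumps of definite parity, and
$$
\max_j\sum_{e\ni j}\|\mathcal L_e\|_{2\to2}\le\bar\alpha .
$$
Expand $\mathcal L=\sum_{A,B}\chi_{A,B}\Gamma_A(\cdot)\Gamma_B$. The same formula extends $\mathcal L$ to idle ancillary modes, and this extension preserves $2\to2$ norms [1, Lemma 4.1].

The canonical coefficients $x=(h,G)$ are $h_A=\frac i2(\chi_{A,\varnothing}-\chi_{\varnothing,A})$ and $G_{A,B}=\chi_{A,B}$ for $A,B\neq\varnothing$. The norm $\|x\|_{{\rm loc},1}$ is the maximum, over sites, of the sum of absolute values of the coefficients involving that site. The *degree* is the largest number of nonzero coefficients involving one site.

Let $\eta$ be a Majorana of an idle mode. Put $J(\Gamma_A)=\Gamma_A$ for even $|A|$ and $J(\Gamma_A)=i\Gamma_A\eta$ for odd $|A|$. A *query* is a pair $(A,B)$ of equal parity that involves at most $k$ sites. Its transfer curve and transfer derivative are
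$$
M_{A,B}(t)=2^{-m-1}\operatorname{tr}\big[J(\Gamma_A)e^{t\mathcal L}(J(\Gamma_B))\big],\qquad\Lambda_{A,B}=M_{A,B}'(0).
$$

**Proposition 3.1 (Short-time reconstruction [1]).** *Let $\tau=(4k\bar\alpha)^{-1}$.*

*(a) For $\ell\ge2$, each transfer curve is within $2^{1-\ell}$ of its degree-$\ell$ Taylor polynomial on $[0,\tau]$.*

*(b) Suppose that*
$$
\|x-x^{\rm big}\|_{{\rm loc},1}\le4^{-k-1}\varepsilon\quad\text{for some }x^{\rm big}\text{ of degree at most }\mathsf d.\tag{1}
$$
*Estimates of all transfer derivatives with error $\varepsilon_L:=\varepsilon/(18\cdot16^k\mathsf d)$ then determine, in $O_k(m^k)$ operations, an array $\widehat x$ with $\|\widehat x-x\|_{{\rm loc},1}\le\varepsilon$.*

Part (a) is in the proof of [1, Proposition F.3]. Part (b) is [1, Lemma 7.1], with the parameters from the proof of [1, Theorem 7.2].

### 3.2 Gaussian lattice protocols

A Gaussian unitary is generated by a Hamiltonian quadratic in the Majoranas. A *Gaussian vector* is a scalar multiple of a Gaussian unitary applied to an occupation state. We use two standard facts [18]. Gaussian vectors remain Gaussian under occupation projections. Their normalized moments are Pfaffians of their two-point functions, by Wick's theorem.

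**Definition 3.2 (Gaussian lattice protocol).** Each site holds its system mode and finitely many ancillary modes, initially in occupation states. The protocol performs finitely many steps of the following types, each chosen using private randomness and all earlier outcomes.

1. At one site, apply a Gaussian unitary, measure an occupation, or replace a mode by a fresh mode in an occupation state.
2. Apply a link gate, that is, a Gaussian unitary on two modes at neighboring sites.
3. Apply $e^{t\mathcal L}$ to the system modes for a chosen $t\ge0$, with all ancillas idle.

The generator acts only in steps of type 3. Resource bounds hold on every branch. A *layer* contains at most one link gate per link, and a *sample* is one step of type 3.

Every bilinear within one site can be measured using steps of type 1.

## 4 Learning up to signs without link gates

### 4.1 Signed Choi copies

Give each site a reference mode, with Majoranas $\widetilde\gamma_a$. Define
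$$
\omega_0=4^{-m}\prod_{a=1}^{2m}(1+i\gamma_a\widetilde\gamma_a),\qquad\omega_t=e^{t\mathcal L}(\omega_0).
$$
The state $\omega_0$ is a product of on-site Gaussian states. One sample therefore produces a copy of $\omega_t$, which can be stored in two ancillary modes per site.

The *odd set* $O(P)$ of an even monomial $P$ consists of the sites at which $P$ has an odd number of Majoranas. It has even size.

**Lemma 4.1 (Choi observables).** *For each query $(A,B)$ there is an even Hermitian monomial $P$ on the same sites with $\operatorname{tr}[P\omega_t]=M_{A,B}(t)$. Identifying queries with these monomials, every site $j$ satisfies*
$$
\sum_{O\ni j}\ \max_{P:\,O(P)=O}|\Lambda_P|\le2^k\bar\alpha.\tag{2}
$$

*Proof.* Let $p\in\{0,1\}$ be the parity of $A$ and $B$, and put $P_{A,B}=i^p\Gamma_A\widetilde\Gamma_B$. Expansion gives $\omega_0=4^{-m}\sum_{B'}c_{B'}P_{B',B'}$ with known signs $c_{B'}$. The reference is idle, so only $B'=B$ contributes to $\operatorname{tr}[P_{A,B}\omega_t]$. The Hermitian unitary $\widetilde\Gamma_B$ has the same commutation relations with system operators as $\eta^p$. Hence $P=c_BP_{A,B}$ has the required expectation.

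By Cauchy–Schwarz, $\mathcal L_e$ contributes at most $\|\mathcal L_e\|_{2\to2}$ to $|\Lambda_P|$. Its contribution vanishes unless $A$ and $B$ agree outside $e$, which forces $O(P)\subseteq e$. Each $e$ has at most $2^k$ subsets, so (2) follows. ∎

Let $t_0,\dots,t_\ell$ be the Chebyshev extrema on $[0,\tau]$. Lagrange interpolation gives weights $w_i$ with $f'(0)=\sum_iw_if(t_i)$ for all polynomials $f$ of degree at most $\ell$. These weights alternate in sign. Applying the identity to the Chebyshev polynomial therefore gives
$$
W:=\sum_i|w_i|=2\ell^2/\tau=8k\bar\alpha\ell^2.
$$
Set $\zeta=\varepsilon_L/(4W)$, and choose the least $\ell\ge2$ with $2^{1-\ell}\le\zeta$. For $\varepsilon\le\bar\alpha$ and $\mathsf d\ge1$, we have $\ell=O_k(1+\log(\bar\alpha\mathsf d/\varepsilon))$. Consequently
$$
1\le\zeta^{-1}\le C_k(\bar\alpha\mathsf d/\varepsilon)^{5/4}.\tag{3}
$$

To prepare a *signed copy*, draw $i$ with probability $|w_i|/W$, prepare $\omega_{t_i}$, and record $\varsigma=\operatorname{sgn}w_i$. Put $\mu_P=\mathbb E\big[\varsigma\operatorname{tr}[P\omega_{t_i}]\big]$. Proposition 3.1(a) gives
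$$
|W\mu_P-\Lambda_P|\le W\zeta.\tag{4}
$$
For independent signed copies, indicated by superscripts,
$$
\mathbb E\Big[\varsigma_1\cdots\varsigma_r\big\langle P_1^{(1)}\cdots P_r^{(r)}\big\rangle\Big]=\mu_{P_1}\cdots\mu_{P_r}.\tag{5}
$$

### 4.2 On-site estimation from two copies

Set $\Delta=\lceil2^k/\zeta\rceil$.

**Proposition 4.2 (Learning up to signs).** *Using $O_k(\zeta^{-4}\log(m/\delta))$ samples and no link gates, one obtains numbers $\widehat\mu_P$, a family $\mathcal H$ of nonempty odd sets, and for each $O\in\mathcal H$ a query $P_O$ with odd set $O$. With probability at least $1-\delta/2$:*

*(i) $|\mu_{P_O}|\ge2\zeta$ for all $O\in\mathcal H$.*

*(ii) Each site belongs to at most $\Delta$ members of $\mathcal H$.*

*(iii) Put $b_O=\operatorname{sgn}\mu_{P_O}$ for $O\in\mathcal H$ and $b_O=1$ otherwise. Then $|Wb_{O(P)}\widehat\mu_P-\Lambda_P|\le\varepsilon_L$ for every query $P$.*

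*Proof.* Prepare two signed copies. At each site, choose one of the $105$ perfect matchings of its eight Majoranas uniformly, and measure the four bilinears.

If $O(P)=O(Q)$, then $P^{(1)}Q^{(2)}$ is even at every site and acts on at most $2k$ sites. With a known probability of at least $105^{-2k}$, it is a signed product of measured bilinears. In that case record its value times $\varsigma_1\varsigma_2$, divided by this probability. Otherwise record zero. By (5), this is a bounded unbiased estimator of $\mu_P\mu_Q$.

Hoeffding's inequality and a union bound give estimates $c_{P,Q}$ of all these products with error at most $\zeta^2$. When $O(P)=\varnothing$, the same data estimate $\mu_P$ itself with error at most $\zeta$, and we take this estimate as $\widehat\mu_P$.

For each nonempty $O$, let $P_O$ maximize $c_{P,P}$ among queries with odd set $O$, and write $c=c_{P_O,P_O}$. If $c<5\zeta^2$, set $\widehat\mu_P=0$ for these queries. The error is at most $\sqrt6\,\zeta<3\zeta$.

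Otherwise put $O$ in $\mathcal H$ and set $\widehat\mu_P=c_{P,P_O}/\sqrt c$. Then $\mu_{P_O}^2\ge4\zeta^2$, which is (i). Also $\mu_P^2\le c+\zeta^2\le6c/5$ and $\big|\sqrt c-|\mu_{P_O}|\big|\le\zeta^2/\sqrt c$. Therefore
$$
|b_O\widehat\mu_P-\mu_P|\le\big(1+\sqrt{6/5}\big)\zeta^2/\sqrt c<\zeta .
$$
Combining these bounds with (4) and $4W\zeta=\varepsilon_L$ proves (iii). Finally, (i) and (4) give $|\Lambda_{P_O}|\ge W\zeta\ge\bar\alpha\zeta$, so (2) proves (ii). ∎

It remains to determine the signs $b_O$, of which there are at most $m\Delta$.

## 5 Sign recovery from short cycles

Throughout this section, fix $g\ge2$ and assume (i) and (ii) of Proposition 4.2.

### 5.1 Grouping and cycle extraction

Order the sites so that every dyadic subcube is an interval, by listing the $2^D$ subcubes recursively. Let $\mathcal U\subseteq\mathcal H$ have $s\ge1$ members. An *incidence* is a pair $(O,j)$ with $O\in\mathcal U$ and $j\in O$. List the incidences in the order of their sites, and cut this list into consecutive *groups*.

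A *cycle* of length $r$ is a subfamily of $r\ge1$ members of $\mathcal U$, together with a perfect matching of their incidences in which each pair lies within one group.

**Lemma 5.1 (Short cycles).** *One can efficiently find groups of size at most $\beta=O_k(s^{D\theta_g})$ and at least $s/(4g)$ cycles of length at most $2g-2$, no two of which share a member.*

*Proof.* We first recall the Moore bound. A multigraph on $V$ vertices with more than $2V^{g/(g-1)}$ edges has a graph cycle of length at most $2g-2$, counting loops and parallel edges. Indeed, repeatedly deleting vertices of degree at most $V^{1/(g-1)}+1$ leaves a nonempty graph. If it had no such cycle, the nonbacktracking walks of length $g-1$ from one vertex would have more than $V$ distinct endpoints.

Put $p=qg/(g-1)$, so that $1-1/p=D\theta_g$. Use
$$
n=\max\big\{1,\lfloor(s/4q^2)^{1/p}\rfloor\big\}
$$
groups of size at most $\beta=\lceil ks/n\rceil=O_k(s^{1-1/p})$.

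Split the incidences of each $O\in\mathcal U$ into two halves of equal size, at most $q$. The *type* of a half is the multiset of groups containing its incidences. There are $V\le qn^q$ types. Regard $O$ as an edge between the types of its halves. Along a graph cycle, the two halves meeting at a vertex have the same type, so they can be matched within groups. Every graph cycle thus gives a cycle in our sense.

If $s<4q^2$, then $n=1$ and every edge is a loop. Otherwise $2V^{g/(g-1)}\le2q^2n^p\le s/2$. In both cases, greedily removing short graph cycles removes at least $s/2$ edges. This produces at least $s/(4g)$ cycles. ∎

### 5.2 Routing and measurement

**Lemma 5.2 (Congestion).** *The matched pairs of all cycles in Lemma 5.1 can be joined by grid paths so that each link lies on $O_D(\Delta\beta^{1/D}\log m)$ paths.*

*Proof.* The incidences in a dyadic cube of side $2^i$ form an interval of the list. At most two groups have incidences both inside and outside the cube. The number of pairs leaving it is therefore at most
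$$
\min\{2\beta,\Delta2^{iD}\}\le a\,2^{i(D-1)},\qquad a:=2\Delta\beta^{1/D}.
$$

Consider a pair at sites $y,z$ whose smallest common dyadic cube has side $2^j$. For $i<j$, choose waypoints $y_i$ and $z_i$ uniformly in the cubes of side $2^i$ containing $y$ and $z$. Choose $y_j=z_j$ uniformly in the common cube. All choices are independent. Join consecutive waypoints by changing coordinates in a fixed order, and remove any loops from the resulting walk.

A segment between levels $i$ and $i+1$ stays in one cube of side $2^{i+1}$. It uses a given link with probability at most $2^{-i(D-1)}$, because the $D-1$ transverse coordinates are independent and uniform on intervals of length at least $2^i$. That cube contains at most $2^Da\,2^{i(D-1)}$ such segments.

The expected number of paths through a link is thus at most $2^Da\log_2L$. Different pairs are routed independently. A Chernoff bound and a union bound over at most $Dm$ links give the claim with probability at least $1/2$. ∎

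A bilinear $i\gamma\gamma'$ can be measured along a path of $l$ links using one gate per link. That gate prepares fresh Majoranas $\eta_i,\eta_i'$ at the two ends of link $i$ with $i\eta_i\eta_i'=1$. The identity
$$
(i\gamma\eta_1)(i\eta_1'\eta_2)\cdots(i\eta_l'\gamma')=i\gamma\gamma'\prod_{i=1}^l(i\eta_i\eta_i')\tag{6}
$$
then reduces the measurement to commuting on-site measurements.

**Lemma 5.3 (Cycle tests).** *Let $\delta'\in(0,1)$ and $n_{\rm rep}=\lceil2(3^k/\zeta)^{4g-4}\log(1/\delta')\rceil$. For every cycle in Lemma 5.1, the product of its signs $b_O$ can be determined with error probability at most $\delta'$. All tests together use $O_k(g^2\Delta n_{\rm rep})$ samples and $O_D(\Delta\beta^{1/D}n_{\rm rep}\log m)$ gates per link.*

*Proof.* Draw an arrow from one cycle to another if some query $P_O$ of the first acts on a site in an odd set of the second. Each out-degree is at most $2gk\Delta$. Every subgraph of the underlying graph therefore has average degree at most $4gk\Delta$, so the cycles can be properly colored with $4gk\Delta+1$ colors.

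For one color, prepare $2g-2$ signed copies. For each cycle $\{O_1,\dots,O_r\}$ of this color, consider
$$
Y=P_{O_1}^{(1)}\cdots P_{O_r}^{(r)}.
$$
At a site $j\in O_i$, the factor in copy $i$ has one or three Majoranas. Assign one of them to the incidence $(O_i,j)$, and measure the bilinear of the other two if they are present. Measure the assigned Majoranas in the matched pairs of the cycle, using (6).

At every remaining site of every copy, measure a uniformly random matching of its four Majoranas. The coloring ensures that different cycles do not conflict. It also ensures that each site of $P_{O_i}$ outside $O_i$ receives a random matching in copy $i$.

With a known probability of at least $3^{-kr}$, these outcomes determine $Y$. Reweighting as in Proposition 4.2 gives an estimator bounded by $3^{kr}$. By (5), its mean is $\prod_i\mu_{P_{O_i}}$, which has modulus at least $\zeta^r$. Hoeffding's inequality determines its sign from $n_{\rm rep}$ repetitions. Summing over colors and applying Lemma 5.2 gives the resource bounds. ∎

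### 5.3 Learning guarantee

**Theorem 5.4 (Structure learning with nearest-neighbor Gaussian control).** *There is a constant $C=C(k,D)$ with the following property. Let $\mathcal L$ be as in Section 3.1 and satisfy (1), where $0<\varepsilon\le\bar\alpha$ and $\mathsf d\ge1$. Fix $\delta\in(0,1)$ and an integer $g\ge2$, and put $K=(C\bar\alpha\mathsf d/\varepsilon)^{5g}$.*

*A Gaussian lattice protocol returns $\widehat x$ with $\|\widehat x-x\|_{{\rm loc},1}\le\varepsilon$, with probability at least $1-\delta$. It uses at most*
$$
K\log^2\frac m\delta\ \text{ samples}\qquad\text{and}\qquad K\,m^{\theta_g}\log^3\frac m\delta\ \text{ gates on each link}.
$$
*Each sample has evolution time at most $(4k\bar\alpha)^{-1}$, and $O(g)$ ancillary modes per site suffice. With additional on-site memory, the second bound also bounds the number of layers.*

*Proof.* Apply Proposition 4.2, and abort if condition (ii) fails. This makes the resource bounds hold on every branch.

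Start with $\mathcal U=\mathcal H$. In each round, extract cycles by Lemma 5.1 and test them by Lemma 5.3 with $\delta'=\delta/(2m\Delta)$. Then delete one member of each cycle from $\mathcal U$. Each round deletes at least a fraction $1/(4g)$, so $\mathcal U$ is empty after $O(g\log(m\Delta))$ rounds.

There are exactly $|\mathcal H|\le m\Delta$ tests, and all are correct with probability at least $1-\delta/2$. The sign of a deleted set is determined by its test and the signs of sets deleted in later rounds. Back-substitution recovers every $b_O$. Propositions 4.2(iii) and 3.1(b) now give the error guarantee.

In every round, $\beta^{1/D}=O_k((m\Delta)^{\theta_g})=O_k(\Delta m^{\theta_g})$. The sample count of the tests and the gate count per link are therefore
$$
O_k\big(g^3\Delta\,n_{\rm rep}\log(m\Delta)\big),\qquad O_{k,D}\big(g\Delta^2m^{\theta_g}n_{\rm rep}\log m\,\log(m\Delta)\big).
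$$
Apart from the logarithms in the statement and the factor $m^{\theta_g}$, both are at most $(C'/\zeta)^{4g}$. So is the cost of Proposition 4.2. Equation (3) gives the stated bounds.

Each site stores at most $2g-2$ copies. Processing paths one at a time requires only constantly many further modes. Alternatively, all pairs $\eta_i,\eta_i'$ can be prepared in advance, one per link in each layer. ∎

The cycles depend only on the first-stage output, so the protocol makes one adaptive choice. The convex fit of [1, Corollary 7.3] turns $\widehat x$ into a valid generator with error at most $3\varepsilon$, without further experiments.

## 6 Routing lower bound

### 6.1 Zero-free Gaussian likelihoods

**Lemma 6.1 (Lee–Yang property).** *Let $\psi$ be a Gaussian unit vector. Let $Y_1,\dots,Y_M$ be nonempty products of bilinears, with no Majorana used twice. Then*
$$
\Big\langle\psi\Big|\prod_{\nu=1}^M(1+z_\nu Y_\nu)\Big|\psi\Big\rangle\ne0\qquad\text{whenever all }|z_\nu|<1 .
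$$

*Proof.* First suppose $Y_\nu=i\gamma_{2\nu-1}\gamma_{2\nu}$, after relabeling. The matrix $S_{ab}=\frac i2\langle\psi|[\gamma_a,\gamma_b]|\psi\rangle$ is real and antisymmetric. It is a contraction, since $u^{\mathsf T}Sv$ is the expectation of a unitary whenever $u,v$ are real and orthonormal.

Let $\Omega=\bigoplus_\nu\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $Z=\bigoplus_\nu\sqrt{z_\nu}\,I_2$. Wick's theorem and the Pfaffian expansion identify the expectation with $\operatorname{Pf}(\Omega+ZSZ)$. This is nonzero because $\Omega$ is orthogonal and $\|ZSZ\|<1$.

For longer products, we merge variables by Asano contraction. Suppose $a+bz+cw+dzw$ has no zeros with $|z|,|w|<1$. Then $a\neq0$. Setting $w=z$ and considering the product of the roots gives $|d|\le|a|$. Hence $a+dz$ has no zeros with $|z|<1$.

With all other variables fixed in the unit disc, this operation replaces $(1+zX)(1+wX')$ by $1+zXX'$ inside the expectation. Start with one variable per bilinear and merge those belonging to each $Y_\nu$. ∎

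Now partition the sites into *cells*. Let $\mathcal E$ be a family of disjoint sets of $2q$ sites. An *even cover* is a nonempty subfamily whose union has even size in every cell. For $e\in\mathcal E$, choose one Majorana at each of its sites, and let $Y_e$ be a product of $q$ bilinears using these Majoranas.

**Lemma 6.2 (Likelihood ratios).** *Suppose $\mathcal E$ has no even cover of size at most $g$, where $g\ge1$. For $\nu\in[M]$, let $Y_\nu$ be a copy of some $Y_{e(\nu)}$ on its own modes at the same sites. Let $\psi$ be a Gaussian unit vector with definite parity in every cell. For $\sigma\in\{\pm1\}^{\mathcal E}$, put*
$$
F_\sigma(z)=\Big\langle\psi\Big|\prod_{\nu=1}^M(1+z\sigma_{e(\nu)}Y_\nu)\Big|\psi\Big\rangle .
$$
*Then $F_\sigma(\kappa)\le\exp(2M\kappa^{g+1})F_{\sigma'}(\kappa)$ for all $\sigma,\sigma'$ and all $0\le\kappa\le1/2$.*

*Proof.* A subset $I\subseteq[M]$ contributes to the expansion only if $\prod_{\nu\in I}Y_\nu$ is even in every cell. The sets $e$ occurring an odd number of times in $I$ then form an even cover, unless there are none. For $|I|\le g$ there are none, so $\prod_{\nu\in I}\sigma_{e(\nu)}=1$. The coefficients of $F_\sigma$ through degree $g$ are thus independent of $\sigma$. The same holds for the Taylor coefficients of $\log F_\sigma$.

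By Lemma 6.1, $F_\sigma(z)=\prod_{i=1}^M(1-a_iz)$ with $|a_i|\le1$, allowing $a_i=0$. The coefficient of $z^r$ in $\log F_\sigma$ therefore has modulus at most $M/r$. Since $F_\sigma$ is positive on $[0,1)$,
$$
|\log F_\sigma(\kappa)-\log F_{\sigma'}(\kappa)|\le2M\sum_{r>g}\frac{\kappa^r}{r}\le2M\kappa^{g+1}.\qquad∎
$$

### 6.2 Interactions without small even covers

For an integer $1\le R\le L/2$, put $n_1=\lfloor L/(2R)\rfloor$. The *cores* are the $n=n_1^D$ cubes
$$
2Ra+[R]^D,\qquad a\in\{0,\dots,n_1-1\}^D.
$$
For $u\in\{0,\dots,R-1\}$, cut every coordinate axis just after the positions $2Rb+R+u$, where $0\le b\le n_1-2$. This defines a partition $\mathcal P_u$ with one core in each cell. Every link crosses at most one of these $R$ partitions.

Write $\rho=m^{\theta_g}g^{-\theta_\infty}$.

**Lemma 6.3 (Sparse parity checks).** *There are $c_1,C_1>0$, depending on $k,D$, such that the following holds when $\rho\ge C_1$. For some $R\ge c_1\rho$, the cores contain a family $\mathcal E$ of at least $c_1m$ disjoint sets of $2q$ sites with no even cover of size at most $g$, for any $\mathcal P_u$.*

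*Proof.* Set
$$
n_0=50q\,g^{1-1/q}m^{(1-1/g)/q},\qquad R=\big\lfloor L/(4n_0^{1/D})\big\rfloor .
$$
The quantity inside the floor is a constant multiple of $\rho$. For large $C_1$ we thus have $R\ge1$ and $R=\Omega_{k,D}(\rho)$. Also $n\ge n_0$ and $4^{-D}m\le nR^D\le m$.

Draw $s_0=\lfloor nR^D/(16q^2)\rfloor$ independent uniform tuples from $[n]^{2q}$. Every core occurs an even number of times in $r$ given tuples only if their entries can be matched into equal pairs. This has probability at most $(2qr/n)^{qr}$. The expected number of such subfamilies with $r\le g$ is at most
$$
\sum_{r=1}^g\Big(\frac{\mathrm e\,(2q)^qs_0\,g^{q-1}}{n^q}\Big)^r\le\sum_{r=1}^g\Big(\frac{s_0^{1/g}}9\Big)^r\le\frac{s_0}8 .
$$
Delete one tuple from each.

Also delete every tuple containing a core that occurs more than $R^D$ times in the original list. For a fixed entry, the number of other entries with the same core has mean at most $2qs_0/n$. By Markov's inequality, a tuple is deleted for this reason with probability at most $4q^2s_0/(nR^D)\le1/4$.

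Some outcome leaves at least $s_0/2$ tuples. Assign their entries to distinct sites in the specified cores. Since $m\ge\rho$, increasing $C_1$ ensures $s_0=\Omega_{k,D}(m)$. ∎

### 6.3 The lower bound

Put $c_0=(80\cdot16^q)^{-1}$.

**Theorem 6.4 (Routing lower bound for Gaussian protocols).** *There are $c,C>0$, depending on $k,D$, with the following property. Let $0<\varepsilon\le c_0\bar\alpha$, and let the integer $g\ge1$ satisfy $m^{\theta_g}g^{-\theta_\infty}\ge C$.*

*Consider a Gaussian lattice protocol in which up to $cm$ gates may instead be arbitrary even two-mode unitaries, either on-site or across a link. Suppose that, for every generator as in Section 3.1 of degree at most $2\cdot4^k$, it estimates all coefficients to entrywise error $\varepsilon$ with probability at least $2/3$. If*
$$
\bar\alpha T\le(c_0\bar\alpha/\varepsilon)^{g+1},
$$
*then $N_{\rm link}\ge c\,g^{-\theta_\infty}m^{1+\theta_g}$. This holds even if the interaction supports are supplied.*

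*Proof.* Take $R$ and $\mathcal E$ from Lemma 6.3. Put $s=|\mathcal E|$ and $\kappa=4\cdot16^q\varepsilon/\bar\alpha\le1/20$.

*Step 1: the generators.* For $e\in\mathcal E$, let
$$
\mathcal D_e(X)=16^{-q}\sum_A\Gamma_AX\Gamma_A,
$$
where $A$ ranges over all sets of Majorana labels at the sites of $e$. This is the orthogonal projection onto the operators commuting with those Majoranas. For $\sigma\in\{\pm1\}^{\mathcal E}$, define
$$
\mathcal R_e(X)=(1+\kappa\sigma_eY_e)\,\mathcal D_e(X),\qquad\mathcal L_\sigma=\frac{\bar\alpha}2\sum_{e\in\mathcal E}(\mathcal R_e-\mathrm{id}).
$$
The map $\mathcal R_e$ is a channel whose Kraus operators $4^{-q}(1+\kappa\sigma_eY_e)^{1/2}\Gamma_A$ have definite parity. On even states, it discards the system modes in $e$ and replaces them by
$$
\varrho_e=4^{-q}(1+\kappa\sigma_eY_e).
$$

The supports are disjoint, and $\|\mathcal R_e-\mathrm{id}\|_{2\to2}\le1+\kappa$. Hence $\mathcal L_\sigma$ has strength at most $\bar\alpha$ and degree at most $2\cdot16^q\le2\cdot4^k$.

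If $A_e$ is the label set of $Y_e$ and $a\in A_e$, then $G_{A_e\setminus\{a\},\{a\}}$ equals $2\varepsilon\sigma_e$ times a known phase. A successful estimate therefore determines $\sigma$. We draw $\sigma$ uniformly and bound the probability of identifying it.

*Step 2: reduction to stored states.* Evolution under $\mathcal L_\sigma$ applies each $\mathcal R_e$ at the arrivals of an independent Poisson process of rate $\bar\alpha/2$. Sample these processes in advance on the interval $[0,T]$ of cumulative evolution time. By Markov's inequality, the total number $M$ of arrivals satisfies
$$
M\le3\bar\alpha sT\tag{7}
$$
with probability at least $5/6$.

Fix the private randomness and arrival times satisfying (7). Both are independent of $\sigma$. For each arrival $\nu$, store a copy of $\varrho_{e(\nu)}$ at the sites of $e(\nu)$. The corresponding channel is then implemented by on-site swaps, which are Gaussian.

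Include all fresh modes from the start, and end by measuring every occupation. We obtain a protocol independent of $\sigma$, acting on the initial state
$$
\varrho_\sigma=4^{-qM}\,\Pi_0\prod_{\nu=1}^M(1+\kappa\sigma_{e(\nu)}Y_\nu).
$$
Here $\Pi_0$ projects onto the initial occupations of all modes outside the stored copies. A complete record $y$ has probability $p_\sigma(y)=\|V_y\varrho_\sigma^{1/2}\|_2^2$, where $V_y$ is the product of the gates and projections along its branch.

*Step 3: removal of crossing gates.* Fix $u$. Call a gate *exceptional* if it crosses $\mathcal P_u$ or is non-Gaussian. Let $f_u(y)$ count the exceptional gates on branch $y$.

Expand each such gate in the eight even monomials on its two modes. By unitarity, the squared moduli of its coefficients sum to one. Thus $V_y=\sum_vc_{y,v}V_{y,v}$ with $\sum_v|c_{y,v}|^2=1$, where $v$ lists the chosen monomials.

Consider the modified protocol that replaces each exceptional gate by a uniformly random one of its eight monomials. Let $\widetilde p_\sigma(y,v)$ be its outcome distribution. Cauchy–Schwarz gives
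$$
p_\sigma(y)\le\sum_v\|V_{y,v}\varrho_\sigma^{1/2}\|_2^2=8^{f_u(y)}\sum_v\widetilde p_\sigma(y,v).\tag{8}
$$

*Step 4: the modified protocol learns little.* Let $|y_{\rm fin}\rangle$ be the final occupation state, and set $\psi=\Pi_0V_{y,v}^\dagger|y_{\rm fin}\rangle$. Even monomials are Gaussian unitaries up to phase, so $\psi$ is a Gaussian vector. Every factor of $V_{y,v}$ commutes or anticommutes with the parity of each cell, and $\Pi_0$ commutes with it. Hence $\psi$ has definite cell parities.

Either $\psi=0$ and the record is impossible for every $\sigma$, or $\widetilde p_\sigma(y,v)$ is a $\sigma$-independent multiple of $F_\sigma(\kappa)$ from Lemma 6.2. The assumed time bound is $\bar\alpha T\le(20\kappa)^{-g-1}$. Together with (7), it gives $2M\kappa^{g+1}\le6s/400$. Thus, for any fixed $\sigma_0$,
$$
\widetilde p_\sigma(y,v)\le2^{s/2}\,\widetilde p_{\sigma_0}(y,v).
$$
For any decision rule $\widehat\sigma(y)$, the modified protocol consequently succeeds with probability
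$$
2^{-s}\sum_{y,v}\widetilde p_{\widehat\sigma(y)}(y,v)\le2^{-s/2}.\tag{9}
$$

*Step 5: choice of the cut.* Every link crosses at most one partition. Each branch therefore has some $u$ with $f_u(y)\le N_{\rm link}/R+cm$. Apply (8) and (9) to the branches assigned to each $u$, and add the probability that (7) fails. This yields
$$
\frac23\le\frac16+R\,8^{N_{\rm link}/R+cm}\,2^{-s/2}.
$$
Since $s\ge c_1m$ and $R\le m$, a sufficiently large $C$ ensures $\log_2(2R)\le s/8$. It follows that $N_{\rm link}/R+cm\ge s/8$. For $c\le\min\{c_1,c_1^2\}/16$, we obtain $N_{\rm link}\ge sR/16\ge cm\rho$. ∎

## 7 Optimal duration and the Fermi–Hubbard example

**Corollary 7.1 (Optimal Gaussian duration).** *Fix $k\ge2$, $D$, $\bar\alpha$, $\mathsf d\ge2\cdot4^k$, and $0<\varepsilon\le c_0\bar\alpha/2$. Let $\mathsf T(m)$ be the infimum of the durations of Gaussian lattice protocols that learn every generator as in Section 3.1 of degree at most $\mathsf d$, to entrywise error $\varepsilon$ with probability at least $2/3$. As $m\to\infty$,*
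$$
\mathsf T(m)=\exp\!\big(\Theta(\sqrt{\log m})\big)\qquad(k=2,3),
$$
$$
\Omega\big((m/\log m)^{\theta_\infty}\big)\le\mathsf T(m)\le m^{\theta_\infty}\exp\!\big(O(\sqrt{\log m})\big)\qquad(k\ge4).
$$
*For $k\ge4$, every such protocol with $T\le\exp(m^{o(1)})$ uses at least $m^{1+\theta_\infty-o(1)}$ link gates.*

*Proof.* For the upper bounds, apply Theorem 5.4 with $g=\lceil\sqrt{\log m}\rceil$. Both $K$ and $m^{\theta_g-\theta_\infty}$ are $\exp(O(\sqrt{\log m}))$.

A layer contains at most $Dm$ link gates, and $c_0\bar\alpha/\varepsilon\ge2$. Whenever Theorem 6.4 applies, it gives
$$
\mathsf T(m)\ge\min\big\{2^{g+1},\ cD^{-1}g^{-\theta_\infty}m^{\theta_g}\big\}.
$$
For $k=2,3$, we have $\theta_\infty=0$ and $\theta_g=1/(Dg)$. Take $g=\lceil\sqrt{\log m}\rceil$. For $k\ge4$, take $g=\lceil\log_2m\rceil$. For the last assertion, take $g=\lceil\log_2(2+\bar\alpha T)\rceil=m^{o(1)}$. In each case $m^{\theta_g}g^{-\theta_\infty}\to\infty$, as the theorem requires. ∎

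**Example 7.2 (Fermi–Hubbard and general two-body models).** The dissipative Fermi–Hubbard models of [1] have $k=2$. Place such a model on any unknown bounded-degree graph, with its modes assigned arbitrarily to the grid. At fixed strength and error, it can be learned in duration $\exp(O(\sqrt{\log m}))$, even on one-dimensional hardware.

General two-body terms $a_i^\dagger a_j^\dagger a_la_n$ require $k=4$. On a planar grid, the optimal Gaussian duration for the four-local class of Corollary 7.1 is $m^{1/4+o(1)}$. Routing each interaction directly can take order $m^{1/2}$ layers.

## 8 Discussion

With nearest-neighbor Gaussian control, bounded-degree fermionic generators of unknown structure cannot be learned in polylogarithmic time. The obstruction lies in a linear number of signs at fixed accuracy. Short cycles of interactions recover these signs at the optimal cost, up to subpolynomial factors.

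Three limitations remain. First, our bounds agree on the exponent $\theta_g$ but not on the constant multiplying $g$ in the precision exponent. Second, the protocol assumes noiseless storage, and the hard instances are dissipative. We prove no lower bound for purely Hamiltonian dynamics or for the Fermi–Hubbard subfamily.

Third, the lower bound allows only a small linear number of non-Gaussian gates. Removing this restriction would require ruling out the distillation of weak Majorana correlations by general local operations. That problem resembles bound entanglement with negative partial transpose, whose existence was established only recently [19]. We leave it open.
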